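# CAN A FINITE SYMMETRY GROUP SPEED UP ZEROTH-ORDER OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous symmetries create flat directions and can thereby lower the cost of zeroth-order (ZO) optimization. A finite symmetry group creates no flat directions. We show that it can nevertheless lower the cost exponentially. At fixed accuracy, smooth objectives on $\mathbb R^d$ that are invariant under coordinate permutations take $\Theta(\log d)$ function values to optimize, even when the Hessian has effective rank $d$. No finite orthogonal group does better than order $\log d$, and every group with at most $e^{d/2}$ elements leaves a cost of $\Omega(d/\log d)$. For every compact orthogonal group, we determine the cost of a bounded number of descent steps, up to a factor $\log d$ and a constant change of accuracy. It is the entropy of an explicit convex body, and it reduces to the orbit codimension at high accuracy. All lower bounds hold for adaptive randomized algorithms that receive exact function values.

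## 1 INTRODUCTION

Zeroth-order methods typically spend order $d$ function values to reproduce one gradient step in $\mathbb R^d$ (Nesterov & Spokoiny, 2017). They spend fewer when the Hessian has low effective rank (Malladi et al., 2023; Yue et al., 2023). Anonymous (2026) derives low effective rank from continuous parameter symmetry, and obtains query bounds governed by the codimension of the symmetry orbits.

The most familiar symmetry of a neural network, permuting its neurons, lies outside this explanation. Its orbits are finite, so they have codimension $d$ and force no Hessian eigenvalue to vanish. This leads to our question:

> *Can a symmetry with no flat directions reduce the number of function values needed, and by how much?*

It can, through a different mechanism. If a symmetry moves the current point only slightly, then smoothness forces it to move the gradient only slightly. A large finite group may have so many such elements that the gradient is nearly confined to a small, known set. Our contributions are as follows.

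1. **A characterization for every compact group.** We describe the possible gradients at a point exactly (Proposition 1). Their entropy bounds the query complexity from both sides (Theorem 1). The lower bound uses a random invariant perturbation under which an exact function value reveals only $O(\log d)$ bits.
2. **An exponential saving from permutations.** For $n$ interchangeable neurons with $p$ parameters each, a bounded number of descent steps at relative accuracy $1/\rho$ costs $(\Theta(\rho))^p\log n$ queries when $n\ge\rho^{2p}$ (Theorem 2). A deterministic clustering method attains this bound.
3. **The limit of finite symmetry.** Every finite subgroup of $\mathrm O(d)$ leaves a cost of $\Omega(\log d)$, so permutations are optimal. Saving more than a logarithmic factor requires a group of exponential size (Theorem 3).

## 2 RELATED WORK

**ZO complexity under structure.** Known savings come from sparse gradients (Wang et al., 2018) or small curvature trace (Yue et al., 2023; Anonymous, 2026). Peng et al. (2026) show that, in high dimension, the optimal randomized cost under a trace bound is proportional to that trace. Our objectives may have dense gradients and trace $d$. Lower bounds for exact values are delicate because one real answer can encode arbitrarily many bits. Recent ones use specially built hard functions (Peng et al., 2026; Zhang et al., 2026). Ours starts from an arbitrary separated set of gradients.

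**Known invariances.** Invariance improves sample bounds in kernel regression (Bietti et al., 2021) and Bayesian optimization (Brown et al., 2024) by factors tied to the size of the group. Those results concern global problems, whereas we study the linear dimension factor in local optimization. Artemev et al. (2026) use weight-space symmetries to approximate curvature when gradients are available.

**Geometry of finite linear groups.** Green (2020) proved that finite transitive subsets of the unit sphere have width $O(1/\sqrt{\log d})$. Gorodski et al. (2019) proved a diameter gap for quotients of spheres. Our group-theoretic case analysis follows these papers and Collins (2008), and it likewise depends on the classification of finite simple groups. The dyadic configuration in our lower bound is modeled on Green's extremal example. We supply the passage from group structure to query bounds.

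## 3 MOTIVATING EXAMPLES AND PRELIMINARIES

A function is *$L$-smooth* if its gradient is $L$-Lipschitz, and we normalize $L=1$. Throughout, $G\subseteq\mathrm O(d)$ is a closed group known to the algorithm. If $f$ is invariant and $1$-smooth, then $g=\nabla f(\theta)$ satisfies $\nabla f(a\theta)=ag$, and hence
$$\|ag-g\|\le\|a\theta-\theta\|,\qquad a\in G.\tag{1}$$

### 3.1 Motivating Examples

The following two groups both have orbits of codimension $d$, but they behave very differently.

**Example 1 (Permutations).** Let $S_n$ permute the blocks, or *neurons*, of $\theta\in(\mathbb R^p)^n$. Applied to a transposition, (1) gives $\|g_i-g_j\|\le\|\theta_i-\theta_j\|$. Partition the neurons into $M$ clusters, and let $\Pi$ replace each block by its cluster mean. The sum of squared deviations within a cluster $I$ is $\frac1{2|I|}\sum_{i,j\in I}\|g_i-g_j\|^2$, and likewise for $\theta$. Therefore
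$$\|g-\Pi g\|\le\|\theta-\Pi\theta\|.\tag{2}$$
So $pM+1$ function values determine the gradient up to the clustering error of the *parameters*, which is known before any query is made.

**Example 2 (Sign changes).** Let $G=\{\pm1\}^d$ and $\theta=(1,\dots,1)/\sqrt d$. For every $\xi\in[-1,1]^d$, the function $\frac12\sum_i\xi_ix_i^2$ is invariant and $1$-smooth, with gradient $\xi/\sqrt d$ at $\theta$. Estimating this gradient to a small constant error takes $\Omega(d)$ queries (Lemma 4).

### 3.2 Invariant Objectives and Their Gradients

Write $B$ for the closed unit ball and $d_G(x,y)=\min_{a\in G}\|x-ay\|$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** *The objective $f:\mathbb R^d\to\mathbb R$ is $G$-invariant and $1$-smooth. The given starting point satisfies $\|\theta_0\|\le R$ and $f(\theta_0)-\inf f\le\Delta$.*

Let $Q_G$ be the least query budget with which a randomized adaptive algorithm, on every such instance and with probability at least $2/3$, outputs $x$ satisfying
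$$f(x)\le f(\theta_0),\qquad\|\nabla f(x)\|\le\epsilon.\tag{3}$$
Queries may be placed anywhere and return exact values. The first condition excludes trivial answers: for example, the origin is always stationary when $G$ fixes no nonzero vector. We set
$$\rho=R/\epsilon,\qquad\Gamma=\Delta/\epsilon^2 .$$
Gradient descent achieves (3) in $O(\Gamma)$ steps.

**Definition 1 (Gradient body).** *Let*
$$K_\theta=\{\nabla h(\theta):h\text{ is }G\text{-invariant and }1\text{-smooth}\}.$$
*Let $D_G(\rho)$ be the logarithm of the largest size of a $\frac1{10}$-separated subset of $K_\theta\cap B$, maximized over $\|\theta\|\le\rho$.*

The set $K_\theta$ is convex and symmetric. The rescaling $h\mapsto t^2h(\cdot/t)$ shows that $K_{t\theta}=tK_\theta$ for $t>0$.

## 4 MAIN THEORETICAL RESULTS

### 4.1 Query Complexity from the Gradient Body

Call a pair $(x,y)$ *aligned* if $\|x-y\|=d_G(x,y)$. The following is the extension criterion of Wells (1973), specialized to an orbit.

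**Proposition 1.** *A vector $g$ belongs to $K_\theta$ if and only if $(\theta+g,\theta-g)$ is aligned. In that case $g=\nabla h(\theta)$ for an invariant $1$-smooth $h$ with $|h|\le\|g\|^2/2$.*

*Proof.* See Appendix A.2. □

Thus the possible gradients at $\theta$ correspond to the shortest paths in $\mathbb R^d/G$ that have midpoint $\theta$.

**Theorem 1.** *For every closed $G\subseteq\mathrm O(d)$ and $\Gamma\ge C$,*
$$\frac{c\,D_G(c\rho)}{\log(2d)}\ \le\ Q_G\ \le\ C\,\Gamma\,\bigl[D_G(\rho+8\Gamma)+\log\Gamma\bigr].\tag{4}$$

*Proof.* For the upper bound, random finite differences select a point from a net of the gradient body. For the lower bound, we reduce gradient estimation to optimization and mask the low-order digits of every answer. See Appendix A.3. □

**Remark 1 (Orbit codimension is the high-accuracy limit).** Let $k$ be the codimension of the principal orbits. Gradients are normal to orbits and principal points are dense, so by continuity every $K_\theta$ spans at most $k$ dimensions. Hence $D_G(\rho)\le k\log21$. At a principal point, every smooth function of small support on a normal slice extends to an invariant function. There $K_\theta$ contains a $k$-dimensional ball, so $D_G(\rho)\ge k\log10$ for all sufficiently large $\rho$. At moderate accuracy, however, $D_G(\rho)$ can be far smaller than $k$.

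### 4.2 An Exponential Saving from Permutations

For permutation groups we obtain bounds without the logarithmic gap in (4).

**Theorem 2.** *Let $S_n$ permute the blocks of $(\mathbb R^p)^n$. If $\rho,\Gamma\ge C$ and $n\ge\rho^{2p}$, then*
$$(c\rho)^p\log n\ \le\ Q_{S_n}\ \le\ \Gamma\,\bigl(C(\rho+\Gamma)\bigr)^p\log n.\tag{5}$$
*The upper bound is attained by a deterministic algorithm and holds for every $n\ge2$.*

*Proof.* We cluster neurons within dyadic shells and apply (2). The hard instances hide an independent slope in every cluster. See Appendix A.4. □

**Remark 2.** This saving does not come from effective rank. The class contains $\sum_i(1-\cos x_i)$, whose Hessian is $I_d$ at every minimizer. It also contains $\|x\|^2/2$, on which the spherical two-point method needs order $d$ queries (Anonymous, 2026, Example 1). The algorithm has to use the group when it chooses its directions.

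### 4.3 The Limit of Finite Symmetry

Let $N(G)$ be the least size of a subset of $G$ that is a $\frac1{20}$-net of $G$ in operator norm. For a finite group, $N(G)\le|G|$.

**Proposition 2.** *Every closed $G\subseteq\mathrm O(d)$ satisfies $D_G(1)\ge d-\log N(G)$.*

*Proof.* We measure the set of nearly aligned pairs and slice it by midpoint. See Appendix A.5. □

**Theorem 3.** *For every finite $G\subseteq\mathrm O(d)$ and $\rho,\Gamma\ge C$,*
$$Q_G\ \ge\ c\,\max\Bigl\{\log d,\ \frac{d-\log|G|}{\log(2d)}\Bigr\}.\tag{6}$$

*Proof.* Either Proposition 2 applies on a large subspace, or $G$ permutes a long list of seminorms and inherits the hard instances of Theorem 2. See Appendix A.6. □

Theorems 2 and 3 together answer the question in the title.

**Corollary 1.** *For fixed $\rho,\Gamma\ge C$, the minimum of $Q_G$ over all finite subgroups of $\mathrm O(d)$ is $\Theta(\log d)$.*

Table 1: Query complexity for fixed $\rho,\Gamma\ge C$ as $d\to\infty$.

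| Group | Principal orbit codimension | $Q_G$ |
|---|---|---|
| $\mathrm O(d)$ | $1$ | $\Theta(1)$ |
| Permutations of neurons of fixed size | $d$ | $\Theta(\log d)$ |
| Sign changes | $d$ | $\Theta(d)$ |
| Any group of order at most $e^{d/2}$ | $d$ | $\Omega(d/\log d)$ and $O(d)$ |

**Remark 3 (Which architectures benefit).** A single wide layer of small neurons benefits exponentially. If $p\ge2\log n$, then $\log|S_n|\le d/2$, and the saving is at most logarithmic. The same holds for fully connected networks with two or more hidden layers of large width $n$. For these architectures, permutation invariance and smoothness alone cannot explain fast ZO training.

## 5 CONCLUSION

Symmetry can reduce the cost of ZO optimization without reducing effective rank. The governing quantity is the entropy of the gradient body. For finite groups, the resulting cost can fall from $d$ to $\log d$ and no further.

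Several limitations remain. We do not determine the dependence on $\Gamma$, or whether the factor $\log d$ in Theorem 1 is necessary. The algorithm for general groups is efficient only in its number of queries. Non-orthogonal symmetries, such as rescalings, are not covered.

## A THEORETICAL RESULTS

### A.1 Supporting Lemmas

The first lemma is Ilmanen's insertion lemma, proved by the convex-envelope method of Azagra et al. (2018).

**Lemma 1.** *Let $u\le v$ be invariant real functions, with $u+\frac12\|\cdot\|^2$ convex and $v-\frac12\|\cdot\|^2$ concave. Then some invariant $1$-smooth function lies between them.*

*Proof.* The function $w=v+\frac12\|\cdot\|^2$ satisfies $w(x+b)+w(x-b)-2w(x)\le2\|b\|^2$. Its convex envelope $\bar w$ satisfies the same inequality, as one sees by translating each convex combination by $\pm b$. The envelope is invariant and lies between $u+\frac12\|\cdot\|^2$ and $w$. For $h=\bar w-\frac12\|\cdot\|^2$, both functions $\frac12\|\cdot\|^2\pm h$ are convex, which is equivalent to $1$-smoothness. □

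Let $\operatorname{clip}$ denote Euclidean projection onto $\epsilon B$.

**Lemma 2.** *Suppose that at any $x$ with $\|x\|\le(\rho+8\Gamma)\epsilon$, a subroutine returns $z\in\epsilon B$ with $\|z-\operatorname{clip}\nabla f(x)\|\le\epsilon/5$. Then at most $8\Gamma+1$ calls achieve (3).*

*Proof.* If $\|z\|<3\epsilon/4$, stop. The clipped gradient then has norm below $\epsilon$, so the gradient does too. Otherwise move to $x-z$. In this case
$$\langle\nabla f(x),z\rangle\ge\langle\operatorname{clip}\nabla f(x),z\rangle\ge\tfrac{11}{15}\|z\|^2,$$
so $f$ decreases by at least $\frac7{30}\|z\|^2>\epsilon^2/8$. There are at most $8\Gamma$ moves, each of length at most $\epsilon$. □

Call $h$ *admissible at $\theta$* if it is invariant and $1$-smooth and $\|\nabla h(\theta)\|\le1$. Let $T_G(\theta)$ be the least query budget for estimating $\nabla h(\theta)$ within $1/1000$, with probability at least $2/3$, for every admissible $h$.

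**Lemma 3.** *Let $c_0=8000^{-2}$. If $\Gamma\ge1/c_0$ and $\|\theta\|\le c_0\rho$, then $Q_G\ge T_G(\theta)$.*

*Proof.* Put $s=1/8000$, $s'=s/(1-2s)$ and $\psi=1+d_G(\cdot,\theta)$. Define
$$u(x)=\sup_y\bigl[\tfrac s2\psi(y)^2-\tfrac12\|x-y\|^2\bigr],\qquad v(x)=\inf_y\bigl[\tfrac{s'}2\psi(y)^2+\tfrac12\|x-y\|^2\bigr].$$
Since $\psi$ is $1$-Lipschitz, optimizing over $\|x-y\|$ gives
$$u\le\frac{s\psi^2}{2(1-s)}=\frac{s'\psi^2}{2(1+s')}\le v.$$
Lemma 1 yields a known invariant $1$-smooth function $P$ with $\frac s2\psi^2\le P\le\frac{s'}2\psi^2$.

Given an admissible $h$, the function $F=\frac12P+\frac s4h$ is invariant and $1$-smooth. With $r=d_G(x,\theta)$, we have $h(x)-h(\theta)\ge-r-r^2/2$. As $s'-s\le4s^2$, it follows that
$$F(x)-F(\theta)\ge sr/4-s^2.$$
Thus $F$ has gap at most $s^2$, and $F(x)\le F(\theta)$ forces $r\le4s$.

Suppose that also $\|\nabla F(x)\|\le s^2$. Replace $x$ by a point of its orbit nearest to $\theta$. Then
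$$\bigl\|\nabla h(\theta)+\tfrac2s\nabla P(x)\bigr\|\le r+\tfrac4s\|\nabla F(x)\|\le8s=\tfrac1{1000}.$$
Finally, with $t=\epsilon/s^2$, the objective $t^2F(\cdot/t)$ and starting point $t\theta$ satisfy Assumption 1. Any solution of (3), divided by $t$, is such an $x$. □

The next lemma uses the standard Gaussian-prior method (Heinrich, 1992).

**Lemma 4.** *Let $h_\xi$ depend linearly on $\xi\in\mathbb R^M$ and be admissible at $\theta$ for $\xi\in[-1,1]^M$. Suppose that $\langle\nabla h_\xi(\theta),u_j\rangle=\xi_j/(42\sqrt M)$ for orthonormal $u_1,\dots,u_M$. Then $T_G(\theta)>M/2$.*

*Proof.* Let $\xi$ be standard Gaussian. It lies in the cube with probability at least $0.68^M$. So a gradient estimator recovers $\xi$ within $\sqrt M/20$ with probability at least $\frac23\,0.68^M$.

Each query is a linear measurement of $\xi$. After at most $M/2$ adaptive measurements, $\xi$ is conditionally still standard Gaussian on a subspace of dimension $m\ge M/2$. By the Chernoff bound, the probability of recovery is at most
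$$\mathbb P(\chi^2_m\le M/400)\le(e/200)^{M/4}<0.35^M,$$
which is a contradiction. □

### A.2 Proof of Proposition 1

Let $g=\nabla h(\theta)$ with $h$ invariant and $1$-smooth. For all $x$ and all $a\in G$,
$$\tfrac12\|g\|^2-\tfrac12\|x-a(\theta+g)\|^2\le h(x)-h(\theta)\le\tfrac12\|x-(\theta-g)\|^2-\tfrac12\|g\|^2 .$$
Taking $x$ to be the midpoint of $a(\theta+g)$ and $\theta-g$ shows that these points are at least $2\|g\|$ apart. So the pair is aligned.

Conversely, suppose that the pair is aligned, and set
$$u=\tfrac12\max\{\|g\|^2-d_G(\cdot,\theta+g)^2,\,-\|g\|^2\},\qquad v=\tfrac12\min\{d_G(\cdot,\theta-g)^2-\|g\|^2,\,\|g\|^2\}.$$
The two distances sum to at least $2\|g\|$, so $u\le v$. Lemma 1 gives an invariant $1$-smooth $h$ between them. It satisfies $|h|\le\|g\|^2/2$ and $|h(x)-\langle g,x-\theta\rangle|\le\frac12\|x-\theta\|^2$. Hence $\nabla h(\theta)=g$. □

### A.3 Proof of Theorem 1

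**Upper bound.** We implement the subroutine of Lemma 2. Put $g=\nabla f(x)$, $\bar g=\operatorname{clip}g$ and $D=D_G(\rho+8\Gamma)$. The set $K_x\cap\epsilon B$ contains $\bar g$ and has an $\epsilon/10$-net $\mathcal N$ of at most $e^D$ of its points.

Let $A$ be a fresh $m\times d$ matrix of independent $N(0,1/m)$ entries, with $m=\lceil C(D+\log\Gamma)\rceil$. By the Johnson–Lindenstrauss bound, with probability at least $1-1/(30\Gamma)$ it preserves the norms of $g$ and of all $z-\bar g$, $z\in\mathcal N$, within a factor $1\pm0.01$.

Sufficiently short forward differences along the rows of $A$ use $m+1$ queries and give $y$ with $\|y-Ag\|\le\epsilon/100$. The vectors $\operatorname{clip}(Ag)$ and $A\bar g$ have the same direction, and their lengths differ by at most $\epsilon/100$. Hence $\|\operatorname{clip}y-A\bar g\|\le\epsilon/50$.

Return the $z\in\mathcal N$ that minimizes $\|Az-\operatorname{clip}y\|$. Comparison with the net point nearest to $\bar g$ gives $0.99\|z-\bar g\|\le0.101\epsilon+0.04\epsilon$, so $\|z-\bar g\|\le\epsilon/5$. Halt after at most $8\Gamma+1$ calls. The total failure probability is below $1/3$.

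**Lower bound.** Let $g_1,\dots,g_N\in K_\theta\cap B$ be $\frac1{10}$-separated, with $N\ge2$. By Lemma 3, it suffices to prove
$$T:=T_G(\theta)\ge c\log N/\log(2d).\tag{7}$$
Since $N\le21^d$, we may assume $T\le d$. Below, *polynomial* means at most $(2d)^C$, uniformly in $G$, $\theta$ and $N$.

*Step 1: cutoffs.* For a closed invariant set $A$, take the indicator of its $2\delta$-neighborhood and convolve it twice with the uniform distribution on $\delta B$. Call the result $[A]_\delta$. It is invariant, takes values in $[0,1]$, equals $1$ on $A$, and vanishes beyond distance $4\delta$ from $A$. Directional derivatives of the uniform distribution have total variation at most $d/\delta$. So $[A]_\delta$ is $(d/\delta)$-Lipschitz and $(d/\delta)^2$-smooth.

Let $\zeta=[\{d_G(\cdot,\theta)\le1\}]_{10d}$. It is supported in $\Omega=\{d_G(\cdot,\theta)\le41d\}$. For the distance $d_G$, the set $\Omega$ has $\delta$-nets of size at most $(1+82d/\delta)^d$.

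*Step 2: local masks.* Take $h_i$ from Proposition 1, with $\nabla h_i(\theta)=g_i$ and $|h_i|\le\frac12$. These functions are $1$-Lipschitz, because $b=\nabla h_i(x)$ satisfies $\|b\|^2\le h_i(x+b)-h_i(x-b)\le1$. Put
$$H_i(x)=\mathbb E\,h_i(x+\sigma Z),\qquad Z\sim N(0,I_d),\qquad\sigma=1/(200\sqrt d).$$
Each $H_i$ is invariant, obeys the same bounds as $h_i$, and satisfies $\|\nabla H_i(\theta)-g_i\|\le1/200$.

Let $\mathcal E$ be the span of the $H_i$. For a center $o\in\mathbb R^d$, expand the entire function $H\in\mathcal E$ as
$$H(o+\sigma y)=\sum_\alpha a_\alpha\frac{y^\alpha}{\sqrt{\alpha!}},\qquad\text{and set}\qquad\|H\|_o^2=\sum_\alpha a_\alpha^2 .$$
We have $H_i(o+\sigma y)=\mathbb E[h_i(o+\sigma Z)e^{\langle y,Z\rangle-\|y\|^2/2}]$. So the coefficients of $H_i$ are the Hermite coefficients of $h_i(o+\sigma\,\cdot)$. Therefore $\|\cdot\|_o$ is a Euclidean norm on $\mathcal E$, and $\|H_i\|_o\le1$.

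Let $W_o$ be a standard Gaussian vector of $(\mathcal E,\|\cdot\|_o)$. It is a random *invariant* function, and each of its coefficients $a_\alpha$ is centered Gaussian with variance at most $1$. Put $X=\sum_\alpha|a_\alpha|(2d)^{-|\alpha|}$. The weights sum to at most $2$, so Jensen's inequality gives
$$\mathbb E\,e^{X^2/16}\le\sqrt2.\tag{8}$$
On the complex polydisc $|y_j|\le1/(2d)$ we have $|W_o(o+\sigma y)|\le X$. Let $\tau=\sigma/(4d)$. By Cauchy's estimates and invariance, $W_o$ and its first two derivatives are bounded by a polynomial times $X$ on $\{d_G(\cdot,o)\le\tau\}$.

*Step 3: families of cells.* Let $o_1,\dots,o_{n_0}$ be a $\tau/4$-net of $\Omega$, with $\log n_0$ polynomial. We construct polynomially many families $(\chi_{l,j})_{j\le n_0}$ of invariant cutoffs, indexed by $l$, with these properties:

- Each $\chi_{l,j}$ is supported in $\{d_G(\cdot,o_j)\le\tau\}$ and has polynomial Lipschitz and smoothness constants.
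- Within one family, the supports are disjoint.
- Any $d$ points of $\Omega$ are *served* by some family $l$, meaning that each of the points has $\chi_{l,j}=1$ for some $j$.

We use the exponential shifts of Miller et al. (2013). Put $\beta=(2/\tau)\log(4n_0)$ and $\delta=1/(24\beta d)$. Draw independent exponential variables $s_j$ of rate $\beta$, and give $j$ the score $s_j-d_G(x,o_j)$ at $x$. Let $A_j$ be the set of $x\in\Omega$ at which $j$ leads by at least $10\delta$, and take the cutoffs $[A_j]_\delta$. Their supports are disjoint, because differences of scores are $2$-Lipschitz.

Discard the draw if some $s_j>\tau/2$, which has probability at most $1/4$. In a retained draw, $A_j$ lies within distance $3\tau/4$ of $o_j$. Since $4\delta\le\tau/4$, the support condition holds.

By memorylessness, the lead at a fixed point is at least $12\delta$ with probability at least $e^{-12\beta\delta}\ge1-1/(2d)$. When this happens, all points of $\Omega$ within distance $\delta$ of it lie in one $A_j$. Now take a $\delta$-net of $\Omega$ of size $n_1$, with $\log n_1$ polynomial. For each $d$-tuple of net points, a draw is retained and has these large leads with probability at least $1/4$. By a union bound, $\lceil4d\log n_1\rceil+1$ independent draws handle all tuples with positive probability. Fix such draws.

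*Step 4: hard functions.* Let $W=\sum_{l,j}\chi_{l,j}W_{l,j}$, where the $W_{l,j}$ are independent copies of $W_{o_j}$. Only polynomially many supports contain any one point. By (8) and a union bound, there is a deterministic $\kappa>0$, with $1/\kappa$ polynomial, for which the following holds with probability at least $0.9$: the supremum norm, Lipschitz constant and smoothness constant of $\kappa W$ are all at most $1/200$.

On this event, the product rule shows that $\frac12\zeta\,(H_i+\kappa W)$ is admissible at $\theta$. Its gradient there is within $1/200$ of $g_i/2$, so an estimate with error $1/1000$ identifies $i$. Hence some algorithm making $T$ queries to $H_i+\kappa W$, all in $\Omega$, outputs $i$ with probability at least $0.6$ for every $i$.

*Step 5: each answer reveals $O(\log d)$ bits.* This step is a Gaussian-channel argument, as in Price & Woodruff (2013). Write $\kappa W(x)=\langle\xi,w(x)\rangle$, where $\xi$ is standard Gaussian in $\bigoplus_{l,j}(\mathcal E,\|\cdot\|_{o_j})$ and the map $w$ is deterministic.

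Given $i$ and at most $d$ points of $\Omega$, choose a family that serves them. Let $b$ equal $H_i/\kappa$ in the at most $d$ summands these points use, and zero elsewhere. Then
$$H_i(x)=\langle b,w(x)\rangle\ \text{ at all these points},\qquad\|b\|\le\Lambda:=\sqrt d/\kappa.\tag{9}$$

Fix the algorithm's internal randomness, and denote its queries and answers by $x_t$ and $Y_t$. Write $w(x_t)=\sum_{s<t}\lambda_sw(x_s)+r_t$, with $r_t$ orthogonal to the earlier vectors $w(x_s)$. Applying (9) to $x_1,\dots,x_t$ gives
$$Y_t-\sum_{s<t}\lambda_sY_s=\langle b+\xi,r_t\rangle .$$
Let $y_t$ be this quantity divided by $\|r_t\|$. If $r_t=0$, the answer is determined by the past, and we let $y_t$ be an independent standard normal variable. The output is then a function of $(y_1,\dots,y_T)$, and this function does not depend on $i$.

Given $i$ and the past, $y_t$ is normal with variance $1$ and mean in $[-\Lambda,\Lambda]$. The pointwise supremum $\varphi^*$ of all such densities has integral at most $1+\Lambda$. For every $i$, the joint density of $(y_1,\dots,y_T)$ is at most $\prod_t\varphi^*(y_t)$. Integrating over the disjoint sets on which the output is $1,\dots,N$ gives
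$$0.6\,N\le(1+\Lambda)^T.$$
Since $\Lambda$ is polynomial and $N\ge2$, this proves (7). □

### A.4 Proof of Theorem 2

**Upper bound.** Put $\rho'=\rho+8\Gamma$, $S=\rho'\epsilon$ and $\gamma=1/(20\rho')$, and let $\|x\|\le S$. Set $r_l=2^lS/\sqrt n$ for $0\le l\le\lceil\log_2\sqrt n\rceil$. Assign each neuron to the least $l$ with $\|x_i\|\le r_l$. Round it to a $\gamma r_l$-net of the ball of radius $r_l$ in $\mathbb R^p$, which needs at most $(3/\gamma)^p$ points. Neurons rounded to the same point form a cluster, so there are $M\le(60\rho')^p(2+\log_2n)$ clusters.

A neuron at level $l$ satisfies $r_l^2\le4\|x_i\|^2+S^2/n$. Therefore $\|x-\Pi x\|\le\sqrt5\,\gamma S<\epsilon/8$. By (2), short forward differences along an orthonormal basis of the range of $\Pi$ estimate $\nabla f(x)$ within $\epsilon/5$, using $pM+1$ queries. Clip this estimate and apply Lemma 2.

**Lower bound.** On $\mathbb R^p$, let $b(z)=\frac1{42}z_1(1-\|z\|^2)_+^3$. This function is $C^2$ and supported in the unit ball. Direct differentiation gives $\|\nabla^2b\|_{\rm op}\le1$ and $\nabla b(0)=e_1/42$.

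Let $\rho_1\ge20$ and $q=\lfloor(\rho_1/20)^p\rfloor$, and suppose that $n\ge\max\{16,q^2\}$. By volume comparison, the ball of radius $\rho_1/10$ about $\frac34\rho_1e_1$ contains $q$ points at mutual distance at least $2$. The open unit balls about these points are disjoint and lie in the shell $\rho_1/2<\|z\|<\rho_1$.

Put $J=\lfloor\log_4\sqrt n\rfloor$ and $M=qJ$. Scale this configuration by $2^{-l}/\sqrt M$ for $l=0,\dots,J-1$. This gives $M$ disjoint balls, with centers $z_j$ and radii $r_j$. Define $\theta$ by placing $n_j=4^l$ neurons at each center of level $l$, and all remaining neurons at the origin. The centers use at most $q4^J\le n$ neurons. Since $n_jr_j^2=1/M$, we have $\|\theta\|\le\rho_1$. Set
$$\Psi_\xi(z)=\sum_{j=1}^M\xi_jr_j^2\,b\Bigl(\frac{z-z_j}{r_j}\Bigr),\qquad h_\xi(x)=\sum_{i=1}^n\Psi_\xi(x_i).\tag{10}$$
For $\xi\in[-1,1]^M$, the function $h_\xi$ is invariant and $1$-smooth. Each neuron at $z_j$ has gradient $\xi_jr_je_1/42$. Hence $\nabla h_\xi(\theta)=\sum_j\xi_ju_j/(42\sqrt M)$ for orthonormal vectors $u_j$, and Lemma 4 gives $T_G(\theta)>M/2$. Take $\rho_1=c_0\rho$ and apply Lemma 3. □

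### A.5 Proof of Proposition 2

Let $\mathcal A=\{(\theta,g)\in B\times B:\operatorname{dist}(g,K_\theta)\le\frac1{20}\}$. Given $x,y\in B$, choose $a\in G$ with $(x,ay)$ aligned, and a net element $a'$ within $\frac1{20}$ of $a$. By Proposition 1, some invariant $1$-smooth function has gradient $(x-ay)/2$ at $(x+ay)/2$. Replacing $a$ by $a'$ moves each of these two vectors by at most $\frac1{40}$. Hence
$$\bigl(\tfrac12(x+a'y),\ \tfrac12(x-a'y)\bigr)\in\mathcal A.$$
Thus $B\times B$ is covered by $N(G)$ linear images of $\mathcal A$, each of volume $2^d\operatorname{vol}\mathcal A$. By Fubini's theorem, the fiber of $\mathcal A$ over some $\theta\in B$ has volume at least $2^{-d}\operatorname{vol}(B)/N(G)$.

Projection onto the closed convex set $K_\theta\ni0$ does not increase norms. So this fiber lies within $\frac1{20}$ of $K_\theta\cap B$, and it is covered by $e^{D_G(1)}$ balls of radius $\frac3{20}$. Consequently $e^{D_G(1)}\ge(10/3)^d/N(G)$. □

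### A.6 Proof of Theorem 3

We use the following published facts.

- **(F1)** Let a finite group have Fitting subgroup $F$ and layer $E$, the central product of its quasisimple components. Then the centralizer of $FE$ lies in $FE$ (Aschbacher, 2000, §31).
- **(F2)** A nonabelian finite simple group $S$ satisfies $|\operatorname{Aut}S|\le|S|^2$ (Gorodski et al., 2019, Lemma 17). If $S$ is not alternating and has a nontrivial complex projective representation of degree at most $m$, then $\log|S|=O(\log^2m)$. This follows from the classification and Landazuri & Seitz (1974).
- **(F3)** For large $n$, $\operatorname{Aut}A_n=S_n$. Every nontrivial irreducible complex projective representation of $A_n$ is either the standard one of degree $n-1$, or has degree at least $n(n-3)/4$ (Gorodski et al., 2019, Lemma 15).

The next lemma is a real version of Green (2020, Proposition 4.2), with weaker constants. We prove it because a group that is primitive over $\mathbb R$ need not be primitive over $\mathbb C$.

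**Lemma 5.** *Let $H\subseteq\mathrm O(V)$ be finite, with $m=\dim V$ sufficiently large. Suppose that $H$ permutes no decomposition of $V$ into two or more nonzero orthogonal subspaces. Then one of the following holds.*

1. *$\log N(H)\le m/2$.*
2. *$V$ is isometric to $\{x\in(\mathbb R^q)^n:\sum_ix_i=0\}$ for some $q$ and some $n>m^{2/3}$. Each element of $H$ permutes the $n$ blocks and applies one orthogonal map to all of them.*

*Proof.* The isotypic components of a normal subgroup are orthogonal and are permuted by $H$. So every normal subgroup acts isotypically.

Let $Z$ be a maximal normal abelian subgroup. Its real span in $\operatorname{End}V$ is a field $\mathbb F$ isomorphic to $\mathbb R$ or $\mathbb C$, and $Z$ is a cyclic subgroup of its unit circle. Since $H$ acts on $\mathbb F$ by real algebra automorphisms, the centralizer $H_0$ of $Z$ has index at most $2$. Hence $N(H)\le C[H_0:Z]$.

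By maximality, every characteristic abelian subgroup of $H_0$ lies in $Z$. Let $F$ and $E$ be the Fitting subgroup and layer of $H_0$. By (F1), $H_0/Z$ acts faithfully on $FE$ by conjugation. We count the automorphisms it induces on each factor.

*The Fitting subgroup.* Suppose that $F$ has nilpotency class $r\ge3$. Then term $r-1$ of its lower central series is characteristic and abelian, hence central, which is impossible. So $[F,F]\subseteq Z(F)=Z$.

Each $x\in F\setminus Z$ is therefore conjugate in $F$ to $zx$ for some $1\ne z\in Z$, and so has $\mathbb F$-trace zero. It follows that coset representatives of $Z$ in $F$ are linearly independent, and $|F/Z|\le m^2$. In particular, $F/Z$ has a generating set of size at most $2\log_2m$. An automorphism of $F$ that fixes $Z$ pointwise is determined by its action on $F/Z$, up to one of at most $m^2$ homomorphisms $F/Z\to Z$. So $H_0$ induces at most $\exp(O(\log^2m))$ automorphisms of $F$.

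*The layer.* Let $L_1,\dots,L_t$ be the components, with simple quotients $\bar L_j$. Since $E$ acts isotypically, an irreducible constituent of $V\otimes\mathbb C$ is faithful for $E$. It is a tensor product of faithful irreducible representations $U_j$ of the $L_j$. Thus $\prod_j\dim U_j\le m$ and $t\le\log_2m$. Also $|\operatorname{Aut}E|\le t!\prod_j|\operatorname{Aut}\bar L_j|$.

If no $\bar L_j$ is alternating of degree above $m^{2/3}$, then (F2) gives $\log N(H)=O(m^{2/3}\log^2m)$, and conclusion 1 holds.

Otherwise, say $\bar L_1=A_n$ with $n>m^{2/3}$. By (F3) and $\prod_j\dim U_j\le m$, this is the only such component, and $U_1$ is projectively standard. Since $L_1$ is perfect and $U_1$ is faithful, $L_1=A_n$ and $U_1$ is standard. By uniqueness, $L_1$ is normal in $H$, so $V$ is the real standard representation tensored with some $\mathbb R^q$.

Each element of $H$ acts on $A_n$ as conjugation by some $\pi\in S_n$. It therefore differs from $\pi\otimes I$ by an orthogonal map commuting with $A_n$. The standard representation is absolutely irreducible, so this map has the form $I\otimes O$. This is conclusion 2. □

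*Proof of Theorem 3.* The second bound in (6) follows from Proposition 2 and Theorem 1. For the first, note that the functions $\pm\frac12\|x\|^2$ give $D_G(1)\ge\log2$, and hence $Q_G\ge1$. So we may assume that $d$ is large.

Choose an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_r$ into nonzero subspaces permuted by $G$, with $r$ maximal. If $r<\sqrt d$, we may assume that $m=\dim V_1>\sqrt d$. Let $H\subseteq\mathrm O(V_1)$ be the image of the stabilizer of $V_1$. It satisfies the hypothesis of Lemma 5, since a decomposition of $V_1$ permuted by $H$ could be transported around the orbit of $V_1$ to increase $r$. There are two cases.

*Case A: $r<\sqrt d$ and conclusion 1 holds.* By Proposition 2, the gradient body of $H$ at some $\theta\in V_1\cap B$ contains at least $e^{m/2}$ separated points of $B$. The group $H$ is irreducible, so its orbits have mean zero. Every $H$-aligned pair $x,y\in V_1$ therefore has $\langle x,y\rangle\ge0$. An element $a\in G$ that moves $V_1$ has $\langle x,ay\rangle=0$, so the pair is also $G$-aligned. Proposition 1 now gives $D_G(1)\ge m/2$, and Theorem 1 gives $Q_G\ge c\sqrt d/\log d\ge c\log d$.

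*Case B: $r\ge\sqrt d$, or conclusion 2 holds.* We find linear maps $\Lambda_i$ from $\mathbb R^d$ to Euclidean spaces, and orthonormal vectors $v_1,\dots,v_{n'}$ with $n'\ge d^{1/3}/3$, such that:

- $\sum_i\|\Lambda_ix\|^2\le\|x\|^2$ for all $x$;
- the multiset of numbers $\|\Lambda_ix\|$ is $G$-invariant;
- for $x=\sum_jt_jv_j$, this multiset consists of two copies of each $|t_j|/\sqrt2$, together with zeros.

If $r\ge\sqrt d$, let $\Lambda_i$ be the projection onto $V_i$. Choose unit vectors $e_i\in V_i$, and put $v_j=(e_{2j-1}+e_{2j})/\sqrt2$.

Under conclusion 2, fix for each subspace in the orbit of $V_1$ an element of $G$ carrying it to $V_1$. Each $\Lambda_i$ projects onto one such subspace, carries it to $V_1$, and selects one of the $n$ blocks. Let $v_j\in V_1$ have blocks $e/\sqrt2$ and $-e/\sqrt2$ in positions $2j-1$ and $2j$, for a fixed unit vector $e\in\mathbb R^q$, and zeros elsewhere.

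Now take the construction (10) with $p=1$, $\rho_1=20$ and $n'$ neurons. Its neurons $\theta_j$ are nonnegative, and $\Psi_\xi$ is supported in $(0,\infty)$. Define
$$\tilde h_\xi(x)=\tfrac12\sum_i\Psi_\xi\bigl(\sqrt2\,\|\Lambda_ix\|\bigr),\qquad\tilde\theta=\sum_j\theta_jv_j .$$
This function is $G$-invariant and linear in $\xi$. The Hessian of $z\mapsto\frac12\Psi_\xi(\sqrt2\|z\|)$ has eigenvalues $\Psi_\xi''(t)$ and $\Psi_\xi'(t)/t$, where $t=\sqrt2\|z\|$. For $\xi$ in the cube both lie in $[-1,1]$, so $\tilde h_\xi$ is $1$-smooth. Moreover,
$$\langle\nabla\tilde h_\xi(\tilde\theta),v_j\rangle=\Psi_\xi'(\theta_j),\qquad\|\nabla\tilde h_\xi(\tilde\theta)\|^2\le\sum_j\Psi_\xi'(\theta_j)^2\le1 .$$
Lemma 4 therefore applies, with the vectors $u_j$ of Appendix A.4 written in the basis $(v_j)$ and with $M=\lfloor\log_4\sqrt{n'}\rfloor$. Since $\|\tilde\theta\|\le20$, Lemma 3 gives $Q_G>M/2\ge c\log d$. □
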